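# Undecidability of the Compatibility of AGM Belief Revision with the Ramsey Test on Finite Sets of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gärdenfors showed that the Ramsey test for conditionals conflicts with AGM belief revision. If the possible inputs are confined to a finite set $\Psi$ of Boolean formulas, the conflict sometimes disappears. We prove that it is undecidable whether it does. The initial beliefs are assumed to be consistent with each input and, as in Gärdenfors' theorem, Preservation applies to conditional beliefs as well as to Boolean ones. From a Turing machine we compute a set $\Psi$ with the following property. If the machine halts, no revision system on $\Psi$ satisfies even Gärdenfors' weak hypotheses. If it does not halt, a single Stalnaker selection function generates a system that obeys all the AGM postulates after every sequence of inputs. For one fixed $\Psi$, it is undecidable which Boolean beliefs the hypotheses force after a given sequence of inputs. By contrast, a simple decidable criterion determines when Bonanno's conditional definition of AGM contraction can be iterated on a finite set of inputs.

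## 1 Introduction

Belief revision is the operation of incorporating a new piece of information $\phi$ into a set $K$ of beliefs. Conditionals seem to record how this will be done. For instance, a technician who believes "if the warning light is on then the pump has failed" can be expected, on seeing the light, to believe that the pump has failed. The *Ramsey test* makes this a principle: the conditional $\phi>\chi$ belongs to $K$ exactly when $\chi$ belongs to the revised set $K*\phi$. Gärdenfors ([10]) proved that, trivial cases aside, the test is inconsistent with a small part of the AGM theory of rational belief change ([1]).

Bonanno ([3, 4]) showed that one step of AGM contraction or revision of Boolean beliefs can nevertheless be represented by belief in Stalnaker-Lewis conditionals. His change functions are partial, being defined on a set $\Psi$ of admissible inputs. In [3] he asked whether the framework can accommodate iterated change and beliefs that are not Boolean. If every Boolean formula is an input and the conditional keeps its meaning from one step to the next, Gärdenfors' argument applies. But that argument needs particular disjunctions among the inputs, and an agent may be unable to observe them. The question is therefore: *for which sets of inputs can iterated AGM revision be belief in conditionals?*

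We show that no algorithm answers this question, even when $\Psi$ is a finite set of Boolean formulas closed under consistent conjunction. We assume that the initial beliefs exclude no input and that the postulates govern entire belief sets, conditionals included. The result covers at once every requirement lying between Gärdenfors' hypotheses and the combination of all the AGM postulates with Stalnaker's semantics. The reason is that Preservation and the Ramsey test together force the agent's beliefs to carry out arbitrary computations. We also settle the corresponding question for contraction, where the answer is a simple independence condition.

## 2 AGM revision functions and the Ramsey test

Let $\mathtt{At}$ be a countably infinite set of atoms. Let $\Phi_0$ be the set of Boolean formulas over $\mathtt{At}$, and let $\Phi$ be the closure of $\mathtt{At}$ under $\lnot$, $\vee$ and a binary connective $>$. We write $Cn$ for tautological consequence in $\Phi$, with conditionals treated as atoms. A *belief set* is a consistent $K\subseteq\Phi$ with $K=Cn(K)$. Put $K+\phi=Cn(K\cup\{\phi\})$, and say that $\phi$ is *possible in* $K$ if $\lnot\phi\notin K$.

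A full-domain *AGM revision function* based on $K$ assigns a set $K*\phi$ to each $\phi\in\Phi$, subject to the following postulates.

| | |
|---|---|
| $(K{*}1)$ | $K*\phi=Cn(K*\phi)$. |
| $(K{*}2)$ | $\phi\in K*\phi$. |
| $(K{*}3)$ | $K*\phi\subseteq K+\phi$. |
| $(K{*}4)$ | If $\phi$ is possible in $K$, then $K+\phi\subseteq K*\phi$. |
| $(K{*}5)$ | If $\phi$ is consistent, so is $K*\phi$. |
| $(K{*}6)$ | If $\phi$ and $\psi$ are equivalent, then $K*\phi=K*\psi$. |
| $(K{*}7)$ | $K*(\phi\wedge\psi)\subseteq(K*\phi)+\psi$. |
| $(K{*}8)$ | If $\psi$ is possible in $K*\phi$, then $(K*\phi)+\psi\subseteq K*(\phi\wedge\psi)$. |

An *input set* is a finite set $\Psi$ of consistent Boolean formulas. It is *conjunctive* if every consistent conjunction of two of its members is equivalent to a member. The next definition relativizes Gärdenfors' hypotheses to $\Psi$.

**Definition 1.** A *Ramsey system* on $\Psi$ consists of a collection $\mathbf K$ of belief sets, an initial set $K_0\in\mathbf K$ and a function $*:\mathbf K\times\Psi\to\mathbf K$ such that, for all $K\in\mathbf K$, $\phi\in\Psi$ and $\chi\in\Phi$:

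| | |
|---|---|
| (G1) | [Non-triviality] $\phi$ is possible in $K_0$. |
| (G2) | [Expansion] If $\phi$ is possible in $K$, then $K+\phi\in\mathbf K$. |
| (G3) | [Success] $\phi\in K*\phi$. |
| (G4) | [Preservation] If $\phi$ is possible in $K$, then $K\subseteq K*\phi$. |
| (G5) | [Ramsey test] $\chi\in K*\phi$ if and only if $(\phi>\chi)\in K$. |

(G1) says that no input is ruled out at the start, and (G2) says that consistent expansions are available belief sets. (G3) and (G4) are parts of the AGM theory. Neither $(K{*}7)$ nor $(K{*}8)$ is assumed, and no logic is imposed on $>$.

Gärdenfors' argument shows that there is no Ramsey system if $\Psi$ contains pairwise incompatible formulas $\alpha,\beta,\gamma$ and their pairwise disjunctions. By (G5), revision is monotonic in $K$. Hence $(K_0+\alpha)*(\beta\vee\gamma)$ includes the revisions by $\beta\vee\gamma$ of both $K_0+(\alpha\vee\beta)$ and $K_0+(\alpha\vee\gamma)$. By (G3) and (G4) it contains all three disjunctions, which are jointly inconsistent.

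## 3 Iterated belief change in terms of conditionals

We use the models of [3], with a selection function of Stalnaker's kind ([25]).

**Definition 2.** A *model* is a tuple $\langle S,s_@,\mathcal B,f,V\rangle$, where

1. $S$ is a set of states and $s_@\in S$;
2. $\mathcal B$ is a serial relation on $S$;
3. each $s\in S$ has a well-ordering of $S$ that begins with $s$, and for $\varnothing\ne E\subseteq S$ the set $f(s,E)$ consists of the first element of $E$ in that ordering;
4. $V:\mathtt{At}\to2^S$ is a valuation.

Write $\Vert\chi\Vert$ for the truth set of $\chi$. The conditional $\phi>\chi$ is true at $s$ if $\Vert\phi\Vert=\varnothing$ or $f(s,\Vert\phi\Vert)\subseteq\Vert\chi\Vert$. For non-empty $B\subseteq S$ and $\Vert\phi\Vert\neq\varnothing$, put

$$K_B=\{\chi\in\Phi:B\subseteq\Vert\chi\Vert\},\qquad B*\phi=\bigcup_{s\in B}f(s,\Vert\phi\Vert).$$

Let $B_0=\mathcal B(s_@)$. The sets $B_0*\phi_1*\cdots*\phi_n$, with $n\ge0$ and $\phi_j\in\Psi$, are called *reachable*. Thus $\chi$ is believed after the inputs $\phi_1,\dots,\phi_n$ exactly when $\phi_1>(\cdots>(\phi_n>\chi))$ is believed initially.

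**Definition 3.** A model is an *AGM model* for $\Psi$ if

1. $B_0$ meets $\Vert\phi\Vert$ for every $\phi\in\Psi$;
2. for every reachable $B$ there is a total preorder of $S$, with finitely many levels and lowest level $B$, such that $B*\phi$ is the set of minimal elements of $\Vert\phi\Vert$ for every $\phi\in\Psi$.

An AGM model generates a Ramsey system in which revision at each belief set extends to a full-domain AGM revision function (Lemma 1 in the Appendix). The Ramsey test is not claimed for the extension outside $\Psi$.

For a familiar example, let $\Psi$ consist of the consistent conjunctions of literals over $n$ atoms. Let $S=B_0$ be the set of truth assignments, and let each state order the others by Hamming distance, with ties broken arbitrarily. The reachable sets are subcubes, and distance from the subcube is the required preorder.

The following is our main result. All proofs are in the Appendix. Turing machines are run on the empty input.

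**Proposition 1.** *From a Turing machine $M$ one can compute a conjunctive input set $\Psi_M$ such that:*

*(A) if $M$ halts, there is no Ramsey system on $\Psi_M$;*

*(B) if $M$ does not halt, there is an AGM model for $\Psi_M$.*

**Corollary 1.**

*(i) Let $\mathcal C$ be a class of input sets that contains every conjunctive $\Psi$ having an AGM model, and contains only sets having a Ramsey system. Then $\mathcal C$ is not recursively enumerable.*

*(ii) The problem of whether an input set has a Ramsey system is $\Pi^0_1$-complete.*

*(iii) Some input set has an AGM model although every Ramsey system on it has infinitely many belief sets.*

By (i), no effective list of decidable sufficient conditions covers all the input sets that escape Gärdenfors' theorem. Part (i) applies in particular to the frames of [3], if $B_0$ must meet every input and conditions 4(a)–(e) of Definition 2 there are imposed, for truth sets of inputs, at every reachable set (Remark 1 in the Appendix).

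Undecidability also arises within a single input set on which the postulates are consistent.

**Proposition 2.** *There are a fixed conjunctive input set $\Psi$ and a fixed AGM model for it with the following property. From a Turing machine $M$ one can compute $\phi_1,\dots,\phi_n\in\Psi$ and an atom $p$ such that:*

*(A) if $M$ halts, then $\lnot p\in K_0*\phi_1*\cdots*\phi_n$ in every Ramsey system on $\Psi$;*

*(B) if $M$ does not halt, then $p\in K_0*\phi_1*\cdots*\phi_n$ in the system generated by the fixed model.*

The idea of the proof is as follows. A sequence $w$ of inputs leads to a belief set $X_w$. The postulates force certain possibilities to pass from $X_w$ to $X_{wb}$. They also force certain possibilities to pass from $X_{aw}$ to $X_w$, because the system contains a belief set that is undecided between the situations described by these two histories. Appending a letter and deleting the first letter are the operations of a queue, and a queue suffices for universal computation. The harder half is to show that a non-halting computation creates no other obstruction, although the agent may receive any input at any time.

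We turn to contraction. The definition in [3] keeps a belief $\chi$ when $\lnot\phi>\chi$ is also believed. On sets of states it reads $B\div\phi=B\cup(B*\lnot\phi)$. Write $k(B)=K_B\cap\Phi_0$.

**Proposition 3.** *Let $K\subseteq\Phi_0$ be consistent and deductively closed in $\Phi_0$, and let $\Psi$ be a finite set of Boolean formulas, none of them a tautology. The following are equivalent.*

*(A) There is a model with $k(B_0)=K$ and $\Vert\lnot\phi\Vert\ne\varnothing$ for all $\phi\in\Psi$ that has this property: for every $B=B_0\div\phi_1\div\cdots\div\phi_n$ with $n\ge0$ and $\phi_j\in\Psi$, the function $\phi\mapsto k(B\div\phi)$ on $\Psi$ extends to a full-domain AGM contraction function based on $k(B)$, in the sense of [3].*

*(B) $\Psi\cap K$ can be partitioned into blocks so that, for each block, some truth assignment falsifies all the members of that block and satisfies all the other members of $\Psi\cap K$.*

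Thus the withdrawable beliefs must come in bundles, each of which can be given up on its own. If $\Psi$ is closed under conjunction there is at most one bundle, because $\phi\wedge\psi$ must share a block with both $\phi$ and $\psi$.

## 4 Related literature

Gärdenfors' theorem has been strengthened by weakening the test ([11]), by allowing a non-monotonic background logic ([19]), and by varying the assumptions on revision ([22, 6]). Booth and Chandler ([5]) give a related impossibility result for contraction. Results of this kind derive a contradiction from a fixed finite pattern of formulas. Proposition 1 shows that, once the inputs are a parameter, no finite list of such patterns accounts for every case of impossibility.

The known ways of avoiding triviality typically exclude conditionals from belief sets or restrict the postulates that apply to them ([18, 9, 12, 23]). Leitgeb ([17]) classifies the logically possible escapes. We keep the hypotheses and restrict the inputs. Guralnik and Koditschek ([14]) also restrict the inputs of iterated revision, to conjunctions of literals, with the aim of computational efficiency.

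The standard propositional conditional logics are decidable ([8]), and the unsolvability result of Kocurek, Walsh and Weiss ([15]) concerns quantified conditional logic. Our language is propositional, and the undecidability comes from the revision postulates.

The proof borrows three ideas. Encoding computations in chains of overlapping possibilities is familiar from games with imperfect information ([20, 2]). Retaining as many true atoms as an input permits is a case of premise semantics ([16]). The final passage to single-valued selection adapts van Fraassen's use of sequences ([7]).

## 5 Conclusion

We considered iterating the conditional semantics of [3] with a fixed selection function and a finite set of Boolean inputs.

1. For revision, with initial beliefs that exclude no input, it is undecidable whether the AGM postulates can be maintained. This is already so for Gärdenfors' weaker hypotheses.
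2. For contraction, they can be maintained exactly when the withdrawable beliefs split into independently removable blocks.

The input sets in the reduction are built for the purpose, and particular classes of input sets may well admit simple criteria. The reduction also uses Preservation for conditional beliefs. We have not determined whether the problem for Stalnaker models remains undecidable when the AGM postulates are imposed on Boolean beliefs only.

## A Appendix

**Lemma 1.** *In an AGM model, the sets $K_B$ with $B$ reachable form a Ramsey system, with $K_0=K_{B_0}$ and $K_B*\phi=K_{B*\phi}$. Each function $\phi\mapsto K_B*\phi$ extends to a full-domain AGM revision function.*

*Proof.* We have $(\phi>\chi)\in K_B$ if and only if $B*\phi\subseteq\Vert\chi\Vert$. So $*$ is well defined on belief sets and (G5) holds. (G1) and (G3) are immediate. If $B$ meets $\Vert\phi\Vert$, then $B*\phi=B\cap\Vert\phi\Vert$ and $K_B*\phi=K_B+\phi$. This gives (G2) and (G4).

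For arbitrary $\chi\in\Phi$, let $K_B*\chi$ be the theory of the minimal elements of $\Vert\chi\Vert$, or $Cn(\chi)$ if $\Vert\chi\Vert=\varnothing$. This is Grove's sphere construction ([13]), with the maximal consistent sets not realized in $S$ forming an outermost level. It therefore satisfies $(K{*}1)$–$(K{*}8)$. $\square$

**Remark 1.** The first paragraph of this proof needs only that $B_0$ meets every input and that conditions 4(a)–(c) of [3] hold for inputs at each reachable $B$. Conversely, an AGM model for a conjunctive $\Psi$ satisfies 4(a)–(e) for truth sets $E,F$ of inputs. Conditions (a), (b), (d) and (e.1) follow from the well-orderings, and (c) follows from the preorder. For (e.2), if $B*E$ meets $F$, then $B*(E\cap F)=(B*E)\cap F$. So the state in $f(s,E\cap F)$ is the first $E$-state, and hence the first $(E\cap F)$-state, of some $\hat s\in B$.

### A.1 Queue graphs

A *queue graph* $\Gamma$ is a finite directed graph with the following structure.

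- Every vertex has a successor. There are no loops or opposite arcs, and the underlying undirected graph has no cycles of length 3 or 4.
- There are distinct vertices $\iota$ and $h$, and $h$ has exactly one successor $h'$.
- Some vertices are *readers*. Neither $h$ nor any successor of $\iota$ is a reader.
- Each reader $b$ has a set $In(b)$ of vertices, containing neither $b$ nor $h$.

Walks are directed and are written as non-empty words of vertices. A *configuration* is either the one-vertex walk $\iota$ or a walk with at least two vertices. Let $w$ be a configuration and $wb$ a walk. There are two kinds of *steps*:

- if $b$ is not a reader, then $w\Rightarrow wb$;
- if $b$ is a reader and $w=av$ with $a\in In(b)$, then $w\Rightarrow vb$.

Steps lead to configurations. A configuration is *fatal* if zero or more steps lead from it to a walk beginning with $h$. Otherwise it is *safe*. Only configurations are called safe.

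**Lemma 2.** *(i) From $M$ one can compute a queue graph in which $\iota$ is fatal if and only if $M$ halts.*

*(ii) There is a fixed queue graph in which $\iota$ is safe and in which one can compute from $M$ a configuration $w_M$ that is fatal if and only if $M$ halts. The walk $w_M$ does not begin with $h$, and its last vertex has exactly one successor.*

*Proof.* A queue automaton has finitely many instructions of the forms $(q,\text{write }c,q')$ and $(q,\text{read }c,q')$. The first appends $c$ to the queue. The second requires $c$ to be at the front and deletes it. These automata simulate Turing machines by rotating the tape through the queue ([21, 24]). So there are a fixed automaton, states $q_0,q_f$ and computable words $u_M$ such that $q_f$ is reachable from $(q_0,u_M)$ exactly when $M$ halts.

Turn an automaton into a graph as follows. Add a padding symbol $\#$ and an instruction $(q,\text{read }\#,q)$ for each state $q$. Take the states as vertices. Replace each instruction by two internally disjoint paths of length 5, and let the first interior vertex of each path carry the operation. A vertex that writes $c$ has symbol $c$, and every other vertex has symbol $\#$. A vertex $b$ that reads $c$ is a reader, and $In(b)$ consists of the vertices with symbol $c$ other than $b$ and $h$.

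Add an arc from a new vertex $\iota$ to a chosen initial state. Add arcs $q_f\to h\to h'$, where $h'$ lies on a new directed 5-cycle of readers. For each of these five readers, $In$ consists of all vertices outside the cycle except $h$. The result is a queue graph.

A configuration that ends in a state $q$ represents $(q,u)$, where $u$ is its word of symbols with $\#$ deleted. Traversing an instruction path by steps performs that instruction, and instructions for $\#$ leave $u$ unchanged. Conversely, every legal instruction can be performed. Before reading $c$, use the $\#$-loops to delete the finitely many padding vertices at the front. Of the two copies of a reading path, one always has a reader different from the vertex to be deleted.

The vertex $h$ can be appended only at $q_f$. Once it is appended, the final cycle deletes everything before it. Hence a configuration representing $(q,u)$ is fatal exactly when $q_f$ is reachable from $(q,u)$.

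For (i), use an initial chain of instructions that writes $u_M$ and leads to $q_0$. For (ii), let the initial state be a new state with only its $\#$-loops. Add another state $r$ with instructions $(r,\text{write }c,r)$ for all $c$, and $(r,\text{write }\#,q_0)$. Let $w_M$ start at $r$, follow loops spelling $u_M$, and stop at the first interior vertex of a path to $q_0$. $\square$

### A.2 The input set of a queue graph

Fix $\Gamma$. A *site* is a pair $x=(a,b)$ of vertices, with *column* $a$ and *row* $b$. There is a *horizontal edge* $(a,b)\to(a',b)$ whenever $a\to a'$, and a *vertical edge* $(a,b)\to(a,b')$ whenever $b\to b'$. Adjacency ignores direction. The graph of sites has no triangles. The site of a walk is the pair of its first and last vertices.

The horizontal edges $(a,a)\to(a',a)$ are *start edges*. The edges $(h,b)\to(h',b)$ with $b\ne h$ are *alarm edges*. We use the following finite set $A$ of atoms:

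- $R_b$ for each row $b$, and $P_x$ for each site $x$;
- $H_e$ for each horizontal edge $e$;
- $L_e$ and $T_e$ for each vertical edge $e$;
- $Z_e$ for each vertical edge $e$ that enters a site of the form $(a,a)$.

The atoms $H,L,T,Z$ are *edge atoms*. At a site they are called incoming or outgoing according to the direction of their edge. Informally, $L$ keeps a history in its column, $T$ carries a token along the column, and $H$ hands the token to the next column.

The edge atoms *ordinary at* $x$ are the atoms $L_e,T_e,H_e$ of the edges at $x$, except for $H_e$ when $e$ is a start edge or an alarm edge entering $x$.

A *world at* $x=(a,b)$ is a set consisting of $R_b$, $P_x$ and certain atoms of edges at $x$. There are three kinds.

**Ordinary worlds.** These have any set of ordinary edge atoms that is closed under the following rules.

- (r1) An incoming $L$ implies all outgoing $L$.
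- (r2) If $b$ is not a reader, an incoming $T$ implies all outgoing $T$.
- (r3) If $b$ is a reader and $a\in In(b)$, an incoming $T$ implies all outgoing $H$.
- (r4) An incoming $H$ implies all outgoing $T$. If $a=h\ne b$, it also implies the outgoing $H$.

Each rule derives ordinary outgoing atoms from one incoming atom. In particular, there is a largest ordinary world at $x$, containing all the ordinary atoms.

**Start worlds.** At $(a,a)$ there is a world $\sigma_a$. It has all outgoing $L$, all outgoing $H$, all incoming $Z$ and, if $a=\iota$, all outgoing $T$. For each arc $a\to a'$ there is a world $\varepsilon_{aa'}$ at $(a',a)$. It has just two edge atoms: the $H$ of $(a,a)\to(a',a)$ and the $Z$ of $(a',a)\to(a',a')$.

**Blocked worlds.** At $(h',b)$ with $b\ne h$ there is a world whose only edge atom is the $H$ of the incoming alarm edge.

We call all of these *site worlds*. A set $d\subseteq A$ is *coherent* if some site world contains it. Its *support* $\operatorname{supp}(d)$ is the set of sites at which some world contains it, and $\bar d$ is the intersection of the site worlds containing it. The support of $R_b$ is row $b$, that of $P_x$ is $\{x\}$, and that of an edge atom consists of the two ends of its edge. Hence:

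> The support of a non-empty coherent set is a row, a single site, or the two ends of an edge.

Let $W$ consist of the sets $\bar d$ with $d$ coherent, *except* for the sets $\sigma_a\cap\varepsilon_{aa'}=\{R_a,H_e\}$, one for each start edge $e$. Every site world belongs to $W$. Let $\kappa$ be a Boolean formula saying that the set of true atoms from $A$ belongs to $W$. Define

$$\phi_d=\kappa\wedge\bigwedge d,\qquad\Psi_\Gamma=\{\phi_d:d\text{ non-empty and coherent}\}.$$

The formula $\phi_d$ is consistent exactly when $d$ is coherent. So $\Psi_\Gamma$ is a conjunctive input set, computable from $\Gamma$. We write $\phi_p$ for $\phi_{\{p\}}$. Let $\Psi_M$ be the input set of the graph in Lemma 2(i).

**Lemma 3.** *(i) The worlds at a site are closed under intersection. (ii) A set of atoms is coherent if every pair of its members is.*

*Proof.* (i) An atom of an edge at $x$ that is not ordinary at $x$ belongs to exactly one world at $x$. Deleting such atoms from any world at $x$ leaves an ordinary world, its *ordinary part*. So the intersection of two distinct worlds at $x$ is the intersection of their ordinary parts, which is ordinary.

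(ii) Let $d$ be pairwise coherent. We first find a site $x$ lying in the support of each member of $d$. This is clear if $d$ contains some $P_x$. It is also clear if the edge atoms of $d$ lie on at most one edge, since $d$ has at most one row atom. Otherwise the edges involved meet pairwise. As there are no triangles, they have a common end $x$. If $d$ has a row atom, that row meets all these edges. It must contain $x$, because $x$ has at most one neighbor in any other row.

If all the edge atoms of $d$ are ordinary at $x$, the largest ordinary world contains $d$. Otherwise some edge atom $p\in d$ belongs to exactly one world $u$ at $x$ and is not ordinary there. No other member of $d$ lies on the same edge as $p$, since $Z_e$ never occurs together with $L_e$ or $T_e$. If $q\in d$ lies on a different edge, a site world containing $p$ and $q$ must be at $x$, so it is $u$. Thus $d\subseteq u$. $\square$

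### A.3 Proof of Part (A) of Proposition 1

Fix a Ramsey system on $\Psi_\Gamma$. By (G5), for $K,J,J'\in\mathbf K$ and every input $\beta$,

$$K\subseteq J\ \text{ implies }\ K*\beta\subseteq J*\beta,\tag{A1}$$

$$K=J\cap J'\ \text{ implies }\ K*\beta=(J*\beta)\cap(J'*\beta).\tag{A2}$$

By (G1), (G4) and (A1), revising a set that includes $K_0$ gives a set that includes $K_0$. So all the belief sets below include $K_0$.

**Lemma 4.** *Let $K_0\subseteq K\in\mathbf K$, and let $\alpha,\beta$ be inputs with $\alpha\wedge\beta$ consistent.*

*(i) If $\alpha\in K$, then $\alpha\in K*\beta$.*

*(ii) If $\alpha$ is possible in $K$, it is possible in $K*\beta$.*

*(iii) If $\alpha$ and $\beta$ are possible in $K$, so is $\alpha\wedge\beta$.*

*Proof.* Since $\alpha\wedge\beta$ is equivalent to an input, $\beta$ is possible in $K_0+\alpha\in\mathbf K$. If $\alpha\in K$, then $\alpha\in(K_0+\alpha)*\beta\subseteq K*\beta$. This proves (i).

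If $\alpha$ is possible in $K$, let $J=(K+\alpha)*\beta$. The set $J$ is consistent, includes $K*\beta$, and contains $\alpha$ and $\beta$. This proves (ii). If $\beta$ is also possible in $K$, then $K\subseteq K*\beta\subseteq J$, which proves (iii). $\square$

Define a belief set for each walk by

$$X_a=K_0+\phi_{\sigma_a},\qquad X_{wb}=X_w*\phi_{R_b}.$$

These sets contain $\kappa$, so within them an atom $p$ is interchangeable with the input $\phi_p$.

**Lemma 5.** *Let $w$ be a walk with site $y$.*

*(i) $X_w$ contains $P_y$ and all outgoing $L$ at $y$. If $w$ has at least two vertices, $X_w$ implies that the true atoms from $A$ form an ordinary world at $y$.*

*(ii) Let $aw$ be a walk with site $x$, and let $e$ be the edge $x\to y$. If $H_e$ is possible in $X_{aw}$, it is possible in $X_w$.*

*Proof.* (i) The claim is clear for one-vertex walks. Let $e$ be the edge from the site of $w$ to that of $wb$. By induction and Lemma 4(i), $X_{wb}$ contains $L_e$ as well as $R_b$. Every site world containing both is an ordinary world at the site of $wb$. Hence so is every member of $W$ containing both. Now apply (r1).

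(ii) Let $a'$ be the first vertex of $w$, and let $e_0$ be the start edge $(a,a)\to(a',a)$. The only members of $W$ containing $H_{e_0}$ are $\sigma_a$ and $\varepsilon_{aa'}$, because their intersection was omitted from $W$. Hence

$$K_0+\phi_{H_{e_0}}=X_a\cap(K_0+\phi_{\varepsilon_{aa'}}).$$

Revise these three sets successively by $\phi_{R_b}$, as $b$ runs through $w$. By (A2), the results satisfy $Y=X_{aw}\cap J$.

After the first of these revisions, the third set contains $R_{a'}$. By Lemma 4(i) it also contains the $Z$ atom of $\varepsilon_{aa'}$. The only member of $W$ containing both is $\sigma_{a'}$, so that set includes $X_{a'}$. By (A1), $J\supseteq X_w$.

Suppose that $H_e$ is possible in $X_{aw}$. Then $\phi_{H_e}$ is possible in $Y$. So is $\phi_{P_y}$, since it belongs to $J$. The pair $\{H_e,P_y\}$ is coherent, so by Lemma 4(iii) the conjunction $\phi_{H_e}\wedge\phi_{P_y}$ is possible in $Y$. Its negation belongs to $X_{aw}$, which contains $\kappa$ and $P_x$. Therefore its negation does not belong to $J$, and so does not belong to $X_w$. $\square$

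Call a configuration $w$ *live* if each outgoing $T$ at its site is possible in $X_w$.

**Lemma 6.** *The set of live configurations that do not begin with $h$ is closed under steps. Hence all its members are safe.*

*Proof.* Let $w$ belong to this set, and consider a step that appends $b$. By Lemma 4(ii), an incoming $T$ is possible in $X_{wb}$. If $b$ is not a reader, then $wb$ is live by Lemma 5(i) and (r2), and it does not begin with $h$.

Suppose that $b$ is a reader. Write $wb=aw'$, where $a\in In(b)$ and $w'$ is the result of the step. By (r3), the $H$ of the edge to the site of $w'$ is possible in $X_{aw'}$. By Lemma 5(ii) it is possible in $X_{w'}$. By (r4), $w'$ is live.

Suppose that $w'=hw''$. Since $b$ is a reader, $b\ne h$. By (r4), the atom of the outgoing alarm edge is possible in $X_{w'}$. By Lemma 5(ii) it is possible in $X_{w''}$. But the only world at $(h',b)$ containing this atom is the blocked world, which has no $L$ atom. This contradicts Lemma 5(i). $\square$

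The configuration $\iota$ is live, because $\sigma_\iota$ contains all outgoing $T$. So the existence of a Ramsey system implies that $\iota$ is safe. By Lemma 2(i), this proves Part (A). $\square$

### A.4 Proof of Part (B) of Proposition 1

Let $\Gamma$ be any queue graph in which $\iota$ is safe. We construct an AGM model for $\Psi_\Gamma$. We first allow ties in the orderings and remove them at the end. Throughout, $d$ is a non-empty coherent set.

**Minimal changes.** For coherent $c$, put

$$c\circ d=d\cup\{p\in c:d\cup\{p\}\text{ is coherent}\}.$$

This set is coherent by Lemma 3(ii). Every $u\in W$ containing $d$ satisfies $c\cap u\subseteq c\circ d$. Therefore:

> (A3) Among the members of $W$ containing $d$, those that omit the fewest atoms of $c$ are exactly those containing $c\circ d$.

Let $u$ be a world at $x\in\operatorname{supp}(d)$. Then $P_x\in u\circ d$. By Lemma 3(i) there is a least world at $x$ containing $u\circ d$, which we call $u\oplus d$. By (A3), among the worlds $v\supseteq d$ at $x$ it is the unique minimizer of

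$$\delta(u,v)=(|A|+1)\,|u\setminus v|+|v\setminus u|.$$

**Threads and links.** Each state $s$ will have a label $\pi s\in W$, the set of atoms true at it. We begin with states called *threads*, whose labels are site worlds. There are three kinds.

1. Every walk is a thread. The one-vertex walk $a$ has label $\sigma_a$. Say that a longer walk $w=vb$ *sends* if $v$ is safe, $b$ is a reader, and the first vertex of $v$ lies in $In(b)$. The label of $w=vb$ is the world at its site with exactly these edge atoms:
   - the $L$ of the edge from the site of $v$, and the $T$ of that edge if $v$ is safe;
   - all outgoing $L$, and all outgoing $T$ if $w$ is safe;
   - all outgoing $H$ if $w$ sends;
   - the incoming $H$ from the site of $cw$, for each walk $cw$ that sends.
2. For each arc $a\to a'$ there is a thread with label $\varepsilon_{aa'}$, denoted by the same symbol.
3. Let $e$ be a horizontal edge, and let $u,v$ be worlds at its two ends that are not start worlds and that agree on $H_e$. For each such triple there are two new *auxiliary* threads, with labels $u$ and $v$.

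The labels of the longer walks are ordinary worlds. Their $H$ atoms are ordinary because $In(b)$ omits $b$ and $h$. Rules (r1) and (r3) hold by definition. Rule (r2) holds because steps preserve safety. For (r4), if $cw$ sends, then $w$ results from a safe configuration by one step. So $w$ is safe, and in particular it does not begin with $h$.

The *links* are the pairs of walks $\{aw,w\}$, the pairs $\{a,\varepsilon_{aa'}\}$, and the auxiliary pairs. A thread *reaches* row $b'$ if its label contains an atom of the vertical edge joining its site to row $b'$, whichever way that edge is directed.

**Lemma 7.**

*(i) Linked threads lie at the ends of a horizontal edge and agree on its atom. The threads linked to a given thread lie at distinct sites.*

*(ii) If $s$ reaches $b'$, there is a thread $s^{b'}$ at the other end of the vertical edge whose label contains all the atoms that $\pi s$ has on that edge. These threads can be chosen so that $\{s^{b'},t^{b'}\}$ is a link whenever $\{s,t\}$ is a link and both its members reach $b'$.*

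*(iii) If the members of a link $B=\{s,t\}$ lack the atom $H$ of its edge, there is a link $B^+$ with labels $\pi s\oplus\{H\}$ and $\pi t\oplus\{H\}$.*

*Proof.* (i) Only agreement on a link $\{ab,b\}$ needs comment. The world $\sigma_b$ has no incoming $H$. The walk $ab$ does not send, since $a$ is safe only if $a=\iota$, and successors of $\iota$ are not readers.

(ii) For a successor $b'$ of the last vertex of $w$, put $w^{b'}=wb'$. A walk with at least two vertices also reaches the row of its penultimate vertex, and for that row we delete its last vertex. A one-vertex walk $b$ reaches each predecessor $a$, and we put $b^{a}=\varepsilon_{ab}$. The thread $\varepsilon_{ab}$ reaches only $b$, and we put $\varepsilon_{ab}^{\,b}=b$. In each case the required atoms are retained. Links go to links, the boundary case being that $\{ab,b\}$ and $\{a,\varepsilon_{ab}\}$ go to each other.

Now take an auxiliary link, with label $u$ at the tail of its edge and label $v$ at the head. Let $e'$ be the parallel edge in an adjacent row $b'$. Let $u'$ be the least ordinary world at the tail of $e'$ that contains the atoms of $u$ on the connecting vertical edge. Define $v'$ in the same way at the head, requiring also $H_{e'}\in v'$ if $H_{e'}\in u'$.

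The world $u'$ has no incoming $H$, so it can acquire $H_{e'}$ only by (r3). In that case $e'$ is neither a start edge nor an alarm edge, so $v'$ exists. No rule produces the incoming atom $H_{e'}$ at the head. Hence $u'$ and $v'$ agree on $H_{e'}$, and we use their auxiliary link.

(iii) On a start edge, take the link $\{a,\varepsilon_{aa'}\}$. On any other edge, the two worlds contain $H$ and so are not start worlds. Take their auxiliary link. $\square$

**States.** Let $S$ consist of the threads together with one *free* state $g_u$, labelled $u$, for each $u\in W$ that is not a start world. A start world $u$ labels exactly one state, a thread, which we also denote by $g_u$. For coherent $c$, put $[c]=\{s\in S:c\subseteq\pi s\}$. Then $\Vert\phi_d\Vert=[d]$ and $S=[\varnothing]$.

For a thread $t$ and a world $v$ at its site, define the *variant* $t\langle v\rangle$, a state with label $v$, as follows.

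- If $v=\pi t$, it is $t$.
- If $t$ belongs to a link $B$ lacking its atom $H$, and $v=\pi t\oplus\{H\}$, it is the member of $B^+$ at the site of $t$.
- Otherwise it is $g_v$.

The second clause is unambiguous. Suppose that two links at $t$, with missing atoms $H\ne H'$, give the same $v$. Then $v$ is not blocked, since it has two $H$ atoms. If $v$ were ordinary, it would lie within the closure under the rules of $H$ and the ordinary part of $\pi t$. Then $H$ would be incoming and $H'$ outgoing. By symmetry the reverse would also hold, which is impossible. So $v$ is a start world, and only one state has that label.

**Orderings.** The threads *near* a thread $s$ are divided into four levels:

- level 0: $s$ itself;
- level 1: the threads linked to $s$;
- level 2: the threads $s^{b'}$, for the rows $b'$ that $s$ reaches;
- level 3: the threads $t^{b'}$, where $t$ is linked to $s$ and both reach $b'$.

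They lie at distinct sites. Define a rank function on $S$, with lexicographically ordered values, by

$$\rho_s(t\langle v\rangle)=(j,\delta(\pi t,v))\quad\text{for }t\text{ near }s\text{ at level }j,$$

and $\rho_s(z)=(4,|\pi s\setminus\pi z|)$ for every other state $z$. For a free state $s$, put $\rho_s(s)=0$ and $\rho_s(z)=1+|\pi s\setminus\pi z|$ for $z\ne s$. In both cases $\rho_s$ has finite range and $s$ is its unique minimum.

Let $F(s,d)$ be the set of $\rho_s$-minimal members of $[d]$, and let $F(B,d)=\bigcup_{s\in B}F(s,d)$.

**Lemma 8.** *(i) Let $s$ be a thread. If $\operatorname{supp}(d)$ contains the site of a thread near $s$, there is a unique such thread $t$ of least level, and $F(s,d)=\{t\langle\pi t\oplus d\rangle\}$. Otherwise $F(s,d)=[\pi s\circ d]$.*

*(ii) For every state $s$, $F(s,d)\subseteq[\pi s\circ d]$. If $s$ is free and $s\notin[d]$, equality holds.*

*Proof.* (i) A row that contains a near thread contains either $s$ or exactly one thread of level 2, and that thread has the least level in the row. Near threads of equal level are never at adjacent sites, because $\Gamma$ has no triangles. This gives uniqueness. The two formulas follow from the minimizing property of $\oplus$ and from (A3).

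(ii) For free states, use (A3). If $s$ is a thread, we need only consider the first case of (i). Let $s$ be at $x=(a,b)$, and let $p\in\pi s$ with $d\cup\{p\}$ coherent. It suffices to show that $p\in\pi t$, for then $p\in\pi t\oplus d$. This is trivial if $t=s$. So assume $x\notin\operatorname{supp}(d)$. Then $p\ne P_x$, and $\operatorname{supp}(d)$ is not row $b$.

Case 1: $p=R_b$. Then $\operatorname{supp}(d)$ contains a site $x'$ in row $b$. If $t$ were in another row, its site would be vertically adjacent to $x'$. By the definition of level 3, a thread of level 1 would then lie at $x'$, contrary to the choice of $t$. So $R_b\in\pi t$.

Case 2: $p$ lies on an edge joining $x$ to $x'$, and a near thread $r$ lies at $x'$. Then $x'\in\operatorname{supp}(d)$, and $p\in\pi r$ by Lemma 7. If $r$ has level 1, then $t=r$. If $r$ has level 2, the sites of level 1 differ from $x'$ in both coordinates, so they lie outside $\operatorname{supp}(d)$. Again $t=r$.

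Case 3: $p$ lies on an edge joining $x$ to $x'$, and no near thread lies at $x'$. By Lemma 7(ii) the edge is horizontal, say $x'=(a',b)$, and no near thread lies in column $a'$. Since $x'\in\operatorname{supp}(d)$, the site of $t$ is $(a'',b)$ with $a''$ adjacent to $a'$. As $t\ne s$, the vertex $a''$ is also adjacent to $a$. This gives a triangle, so the case does not occur. $\square$

Let $\mathcal F$ consist of the singletons, the links, and the sets $[c]$ with $c$ coherent. The next lemma is the main step.

**Lemma 9.** *For each $B\in\mathcal F$ there is a rank function $\rho_B$ on $S$, with finite range and lowest level $B$, such that for every $d$ the set $F(B,d)$ belongs to $\mathcal F$ and consists of the $\rho_B$-minimal members of $[d]$.*

*Proof.* For $B=\{s\}$, use $\rho_s$ and Lemma 8.

Let $B=[c]=[\bar c]$. If $\bar c$ is a start world, $B$ is a singleton. If $\bar c$ is one of the sets omitted from $W$, then $B$ is a link $\{a,\varepsilon_{aa'}\}$. Otherwise $B$ contains the free state $g_{\bar c}$, and we put $\rho_B(z)=|\bar c\setminus\pi z|$. By (A3), the minimal members of $[d]$ form the set $[\bar c\circ d]$. By Lemma 8(ii), $F(B,d)\subseteq[\bar c\circ d]$. If $d\subseteq\bar c$, both sides equal $B$. If not, $F(g_{\bar c},d)$ is already the whole right side.

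It remains to treat a link $B=\{s,t\}$, with $s$ at $(a,b)$ and $t$ at $(a',b)$. Its *core links* are $B$, of height 0, and the links $\{s^{b'},t^{b'}\}$ for the rows $b'$ reached by both threads, of height 1. Let $C$ be the set of their sites.

Let $r$ belong to a core link whose edge has the atom $H$. Put $m_r=\delta(\pi r,\pi r\oplus\{H\})$ if $H\notin\pi r$, and $m_r=1$ otherwise. Define

$$\rho_B(r\langle v\rangle)=\bigl(\text{height of the core link of }r,\ \delta(\pi r,v)/m_r\bigr),$$

and $\rho_B(z)=(2,|\{R_b\}\setminus\pi z|)$ for every other state $z$. The lowest level is $B$.

*Case 1: $\operatorname{supp}(d)$ meets $C$.* Let $B'=\{s',t'\}$ be the core link of least height that has a site in $\operatorname{supp}(d)$, with $s'$ in column $a$. It is unique, because two neighbors of $b$ are never adjacent. If $B'\ne B$, then $\operatorname{supp}(d)$ misses row $b$, since the only neighbors in that row of the sites of $B'$ are the sites of $B$.

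Suppose that $\operatorname{supp}(d)$ contains just one site of $B'$, say that of $s'$. Then $s'$ is the thread given by Lemma 8(i) for both $s$ and $t$. Indeed, if $B'=B$, its levels for $s$ and $t$ are 0 and 1, and the site of $t$ is outside the support. If $B'\neq B$, its levels are 2 and 3. In that case the threads of level 2 for $t$ are outside the support, since those other than $t'$ differ from $s'$ in both coordinates. Hence $F(B,d)=\{s'\langle\pi s'\oplus d\rangle\}$, and this state is the unique $\rho_B$-minimum of $[d]$.

Suppose instead that $\operatorname{supp}(d)$ contains both sites of $B'$. Then

$$F(B,d)=\{s'\langle\pi s'\oplus d\rangle,\ t'\langle\pi t'\oplus d\rangle\}.$$

Here $d$ can contain only the row atom of $B'$ and the atom $H$ of its edge. If $d$ holds on $B'$, this pair is $B'$, and both second rank coordinates are 0. Otherwise the pair is $(B')^+$, and both second coordinates are 1 by the choice of $m_r$. In either case the pair is a link and its members are tied. Each member is the unique best variant satisfying $d$ at its site. So the pair is the set of $\rho_B$-minimal members of $[d]$.

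*Case 2: $\operatorname{supp}(d)$ misses $C$.* Let $N_s$ consist of the sites of the threads near $s$ and the ends of the edges on which $\pi s$ has an atom. Define $N_t$ likewise. We claim that $\operatorname{supp}(d)$ misses one of these two sets.

A site in $N_s\setminus C$ lies in row $b$ or in a row reached by $s$. Its column is $a$ or a neighbor of $a$ other than $a'$. The corresponding statements hold for $t$. Suppose that $\operatorname{supp}(d)$ contains $y\in N_s$ and $y'\in N_t$. Their columns $a_1$ and $a_2$ differ, because $\Gamma$ has no triangles. So $y$ and $y'$ lie in the same row, which is $b$ or is reached by both threads.

Columns $a$ and $a'$ of that row belong to $C$. Hence $a_1\ne a$, $a_2\ne a'$, and $\operatorname{supp}(d)$ is not the whole row. It follows that $a_1$ is adjacent to $a_2$. Then $a,a_1,a_2,a'$ form a 4-cycle, a contradiction. This proves the claim.

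By symmetry, assume that $\operatorname{supp}(d)$ misses $N_t$. No atom of $\pi t$ other than $R_b$ can then be coherent with $d$. By Lemma 8,

$$F(t,d)=[\{R_b\}\circ d]\quad\text{and}\quad F(s,d)\subseteq[\pi s\circ d]\subseteq[\{R_b\}\circ d].$$

So $F(B,d)=[\{R_b\}\circ d]\in\mathcal F$. No variant of a member of a core link satisfies $d$. By (A3), this set therefore consists of the $\rho_B$-minimal members of $[d]$. $\square$

**Removing ties.** Fix an enumeration of the countable set $S$. Let $\Omega=S^{\mathbb N}$, and for $\theta=(\theta_0,\theta_1,\dots)\in\Omega$ let $\theta^+=(\theta_1,\theta_2,\dots)$. The final model has state set $S\times\Omega$ and the universal belief relation. The atoms true at $(s,\theta)$ are those of $\pi s$.

The well-ordering for $(s,\theta)$ begins with $(s,\theta)$. It continues with the pairs $(t,\theta^+)$ for $t\ne s$, ordered by $\rho_s(t)$. Ties are broken in favor of $\theta_0$, and otherwise by the enumeration. The remaining pairs follow in any well-ordering.

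If $s\in[d]$, the input $\phi_d$ selects $(s,\theta)$. Otherwise it selects a pair $(t,\theta^+)$ with $t\in F(s,d)$, and every member of $F(s,d)\times\Omega$ is selected for some $\theta$. Hence

$$(B\times\Omega)*\phi_d=F(B,d)\times\Omega.\tag{A4}$$

The initial set $S\times\Omega$ meets the truth set of every input, and $S\in\mathcal F$. By Lemma 9 and (A4), every reachable set is $B\times\Omega$ for some $B\in\mathcal F$, and $\rho_B$ supplies its preorder. So this is an AGM model for $\Psi_\Gamma$. By Lemma 2(i), Part (B) follows. $\square$

### A.5 Proofs of the remaining results

**Proof of Corollary 1.** (i) By Proposition 1, $\Psi_M\in\mathcal C$ exactly when $M$ does not halt.

(ii) Hardness follows from Proposition 1 and Lemma 1. For membership in $\Pi^0_1$, take a propositional variable $x_{\tau,\chi}$ for each $\chi\in\Phi$ and each finite sequence $\tau$ of symbols $+\phi$ and $*\phi$ with $\phi\in\Psi$. It is meant to say that $\chi$ is believed after $\tau$. Take clauses saying that each set $\{\chi:x_{\tau,\chi}\}$ is deductively closed, together with

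$$\lnot x_{\varnothing,\lnot\phi},\qquad x_{\tau+\phi,\chi}\leftrightarrow x_{\tau,\phi\to\chi},\qquad x_{\tau*\phi,\chi}\leftrightarrow x_{\tau,\phi>\chi},\qquad x_{\tau*\phi,\phi},$$

$$x_{\tau*\phi,\bot}\to x_{\tau,\bot},\qquad x_{\tau,\chi}\to(x_{\tau,\lnot\phi}\vee x_{\tau*\phi,\chi}).$$

A Ramsey system gives a satisfying assignment, if the inconsistent set is taken to be unchanged by every operation. Conversely, the consistent sets described by a satisfying assignment form a Ramsey system. The clauses can be effectively listed. By compactness, non-existence of a Ramsey system is recursively enumerable.

(iii) Suppose that $\Psi_M$ has a Ramsey system with $\mathbf K$ finite. Then $X_w$ is computed from $w$ by a finite automaton. So the set in Lemma 6 is a regular language of configurations that contains $\iota$, is closed under steps, and has no member beginning with $h$. These conditions are decidable for a given finite automaton, and they imply that $M$ does not halt. If every non-halting $M$ had a finite system, non-halting would therefore be recursively enumerable. Hence some non-halting $M$ has none, and its $\Psi_M$ has an AGM model. $\square$

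**Proof of Proposition 2.** Take the graph of Lemma 2(ii), its input set, and the model of Section A.4. For $w_M=a_1\cdots a_n$, let $\phi_1=\phi_{\sigma_{a_1}}$ and $\phi_j=\phi_{R_{a_j}}$ for $j>1$. Let $p$ be the unique outgoing $T$ at the site of $w_M$.

If $M$ halts, $w_M$ is fatal. By Lemma 6 it is not live in any Ramsey system, so $\lnot p\in X_{w_M}$. By (G1), (G3) and (G4) we have $X_{a_1}\subseteq K_0*\phi_1$. By (A1), $X_{w_M}\subseteq K_0*\phi_1*\cdots*\phi_n$. This proves (A).

In the fixed model, $F(S,\sigma_{a_1})=\{a_1\}$, and $F(w,\{R_b\})=\{wb\}$ whenever $wb$ is a walk. So the inputs lead to $\{w_M\}\times\Omega$. If $M$ does not halt, $w_M$ is safe and its label contains $p$. This proves (B). $\square$

**Proof of Proposition 3.** Assume (A). For $\phi\in\Psi\cap K$, let $E_\phi=B_0*\lnot\phi$. For $\phi,\psi\in\Psi\cap K$, write $\phi\sim\psi$ if some state in $E_\phi$ falsifies $\psi$. In that case $\psi\notin k(B_0\div\phi)$. The Vacuity postulate says that contracting by a formula that is not believed removes nothing, so

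$$k(B_0\div\phi)\subseteq k(B_0\div\phi\div\psi)\subseteq k(B_0\div\psi).$$

The second inclusion holds because $B\div\psi$ is monotonic in $B$. The formula $\phi\to\psi$ is true throughout $B_0\cup E_\phi$, and hence throughout $E_\psi$. So every state in $E_\psi$ falsifies $\phi$, and $\psi\sim\phi$. By symmetry, every state in $E_\phi$ falsifies $\psi$, and $k(B_0\div\phi)=k(B_0\div\psi)$.

Conversely, this equality implies $\phi\sim\psi$, since $\psi$ belongs to $K$ but not to $k(B_0\div\psi)$. Thus $\sim$ is an equivalence relation. Within $\Psi\cap K$, any state of $E_\phi$ falsifies exactly the class of $\phi$. This gives (B).

Assume (B). Let $S$ be the set of truth assignments, and let $\mathcal B(s)=B_0$ be the set of models of $K$ for every $s$. Choose a witnessing assignment $x_\Delta$ for each block $\Delta$. Well-order $S$ with $B_0$ first, the $x_\Delta$ next, and the remaining assignments last. Let each state use this ordering with itself moved to the front.

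Let $B$ consist of $B_0$ and some of the $x_\Delta$. Then $B\div\phi=B$ for $\phi\in\Psi\setminus K$, and $B\div\phi=B\cup\{x_\Delta\}$ for $\phi\in\Delta$. So every iterated contraction of $B_0$ has this form. Rank $B$ first, the other $x_\Delta$ second, and the remaining assignments last. For each $\phi\in\Psi$, the set $B\div\phi$ is the union of $B$ with the minimal $\lnot\phi$-states. Applied to all Boolean formulas, this rule is Grove's construction of an AGM contraction function ([13]). This gives (A). $\square$
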